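\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cL}{\mathcal L}
\newcommand{\Top}{\operatorname{Top}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sm}{\setminus}

\title{Isolating Sets and Symmetric Submodular $k$-Partition\\ in Every Symmetric Norm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Given a symmetric submodular function $f$ and a fixed $k$, we want a partition of the ground set into $k$ non-empty parts that minimizes a norm of $(f(V_1),\dots,f(V_k))$. We determine the best approximation ratio for every symmetric norm, up to an absolute constant. The sum of the $t$ largest values can be minimized exactly in polynomial time, for every $t$. For any other norm, one of these $k$ solutions achieves, within a factor $20$, the best ratio possible with subexponentially many queries. For $\ell_p$ this ratio is $\Theta(k^{(p-1)/p^2})$, and for $1<p<\infty$ there is no approximation scheme even when $k=3$.
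\end{abstract}

\section{Introduction}

A non-trivial minimizer of a symmetric submodular function $f$ can be found in polynomial time \cite{Que98}. Mukhopadhyay and Nanongkai \cite{MN21} and Chekuri and Quanrud \cite{CQ21}, extending the isolating cut lemma of Li and Panigrahi \cite{LP20}, find it as a cheapest set isolating one terminal from the others, with submodular function minimization (SFM) as a black box. This splits the ground set into two parts of equal value. With $k\ge3$ parts the values differ, and one has to choose a norm to combine them.

For fixed $k$, two norms have received most of the attention. Chandrasekaran and Chekuri \cite{CC21} minimize the $\ell_\infty$ norm in polynomial time. The $\ell_1$ norm generalizes the graph $k$-cut problem \cite{GH94}; polynomial algorithms were obtained for one value of $k$ after another \cite{OFN12,HLMSX23}, most recently for $k=6$ \cite{LSX26}. For $\ell_p$, the algorithm of \cite{CC21} and the $2$-approximation for $\ell_1$ \cite{ZNI05} give the ratio $\min\{k^{1/p},2k^{1-1/p}\}$, which is $\sqrt k$ for $\ell_2$. The hardness results we know of need either prescribed terminals \cite{CW22} or a growing $k$ \cite{San21}.

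This paper settles the question for all norms, up to a constant factor. Let $N$ be a symmetric norm on $\mathbb R^k$. Let $\varphi(s)$ be the norm of a vector with $s$ ones and $k-s$ zeros, scaled so that $\varphi(1)=1$, and put
\[
t=\lceil\varphi(k)\rceil,\qquad \alpha(N)=t/\varphi(t).
\]
Write $\Top_s$ for the sum of the $s$ largest coordinates. We prove the following for every fixed $k\ge 3$.
\begin{enumerate}
\item Each of $\Top_1=\ell_\infty,\ \Top_2,\ \dots,\ \Top_k=\ell_1$ can be minimized exactly with polynomially many SFM calls (Theorem~\ref{thm:main}).
\item A $\Top_t$-optimal partition is an $\alpha(N)$-approximation for $N$, and a ratio below $\alpha(N)/20$ needs exponentially many queries (Theorem~\ref{thm:norms}).
\item For $1<p<\infty$, the $\ell_p$ problem has no approximation scheme (Theorem~\ref{thm:ptas}). For $k=3$ it is NP-hard on hypergraphs (Lemma~\ref{lem:np}).
\end{enumerate}
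In particular $\alpha(\ell_p)=\Theta(k^{(p-1)/p^2})$. Both ends of the $\ell_p$ scale are exactly solvable, while the best ratio for $\ell_2$ is $\Theta(k^{1/4})$. We do not determine the constant in the second item, and we make no attempt to optimize the exponent $O(k^9)$ of the running time.

Recovering parts of an optimal partition from cuts with few terminals is an idea of Goldschmidt and Hochbaum \cite{GH94}, developed in \cite{CC20,CC21}. We use the argument of \cite{CC21} for the parts of small value. For the other parts, the new ingredient is to take the union of all \emph{nearly} minimum isolating sets. We show that a few such unions split the remaining parts into two groups.

\paragraph{Organization.} Section~\ref{sec:main} gives the exact algorithm. Section~\ref{sec:norms} applies it to general norms and proves the lower bounds. Section~\ref{sec:hyper} treats hypergraphs.

\section{Extension to $k$-partitions}\label{sec:main}

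Throughout, $f:2^V\to\mathbb R$ is symmetric and submodular with $f(\emptyset)=0$, and $n=|V|\ge k\ge2$. Such a function is non-negative and \emph{posimodular}: $f(A\sm B)+f(B\sm A)\le f(A)+f(B)$. A $k$-partition $P=(V_1,\dots,V_k)$ has non-empty parts, and $f(P)$ denotes the vector of their values. For $\lambda\in\mathbb R$, let
\[
E_\lambda(P)=\sum_{i=1}^k\max\{f(V_i)-\lambda,\,0\}.
\]

\begin{theorem}\label{thm:main}
Let $\cA$ be an algorithm for SFM. There is a deterministic algorithm that makes $n^{O(k^9)}$ calls to $\cA$, takes $n^{O(k^9)}$ further time, and outputs a list of $k$-partitions that contains
\begin{enumerate}
\item a minimizer of $E_\lambda$ for every $\lambda\in\mathbb R$, and
\item a minimizer of $\Top_t(f(P))$ for every $t\in\{1,\dots,k\}$.
\end{enumerate}
\end{theorem}

\begin{remark}
The second item follows from the first by the standard identity \cite{OT03}
\begin{equation}\label{eq:top}
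\Top_t(b)=\min_{\lambda\ge0}\Big(t\lambda+\sum_i\max\{b_i-\lambda,0\}\Big)\qquad(b\ge0).
\end{equation}
Take the $\lambda$ that attains this minimum for a $\Top_t$-optimal partition. Then every minimizer of $E_\lambda$ is $\Top_t$-optimal.
\end{remark}

For $X\subseteq U\subseteq V$, let $g_U(X)=f(X)+f(U\sm X)-f(U)$. This is a symmetric submodular function on $U$. The algorithm is built from the following sets.

\begin{definition}[Isolating hull]
For disjoint $S,R\subseteq U$ and $\theta\in\mathbb R$, the \emph{hull} $H_U(S,R,\theta)$ is the union of all $X$ with $S\subseteq X\subseteq U\sm R$ and $g_U(X)\le\theta$. Its \emph{order} is $|S|+|R|$.
\end{definition}

For given $U,S,R$, there are at most $n+1$ different hulls. They are found with $n$ calls to $\cA$, by minimizing $g_U(X)$ over $S\cup\{v\}\subseteq X\subseteq U\sm R$ for each $v\in U\sm R$.

The next lemma is a variant of the structural theorem of \cite{CC21}. We include a proof.

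\begin{lemma}\label{lem:pins}
Suppose that no $k$-partition has all its values below $\mu$, and let $X\subseteq V$. There is a set $C$ with $|C|\le2k-2$ such that every $X'\ne X$ with $X'\cap C=X\cap C$ has $f(X')\ge\mu$ or $f(X')>f(X)$.
\end{lemma}

\begin{proof}
Call $X'\neq X$ a \emph{rival} if $f(X')<\mu$ and $f(X')\le f(X)$. Let $C$ be a minimal set on which every rival differs from $X$, and let $\nu=\min\{\mu,f(X)\}$. Rivals have value at most $\nu$, and sets that agree with $X$ on $C$ have value at least $\nu$. By symmetry it suffices to show that $S=C\cap X$ has fewer than $k$ elements. Suppose not.

For each $v\in S$, some rival differs from $X$ on $C$ only at $v$. Let $B_v$ be its complement, and let $B_F=\bigcup_{v\in F}B_v$ for $\emptyset\ne F\subseteq S$. If $v\in S\sm F$, the complement of $B_F\cap B_v$ agrees with $X$ on $C$. So $f(B_F\cap B_v)\ge f(B_v)$, and submodularity gives $f(B_F\cup B_v)\le f(B_F)$. By induction, $f(B_F)<\mu$ for all $F$.

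Fix $u\in S$ and split $S\sm\{u\}$ into non-empty sets $F_1,\dots,F_{k-1}$. The $k$ sets $B_{F_1},\dots,B_{F_{k-1}}$ and $V\sm B_{S\sm\{u\}}$ cover $V$ and have values below $\mu$. Each contains an element that lies in no other. While two of them intersect, posimodularity lets us subtract one from the other without increasing its value. This ends in a $k$-partition with all values below $\mu$, a contradiction.
\end{proof}

Fix $\lambda$ and a minimizer $P=(V_1,\dots,V_k)$ of $E_\lambda$. Assume for now that $E=E_\lambda(P)$ is positive, and put $\mu=\lambda+E/k$. A $k$-partition with all values below $\mu$ would be better than $P$, so Lemma~\ref{lem:pins} applies. Call $V_i$ \emph{large} if $f(V_i)\ge\mu$, and \emph{small} otherwise.

Let $C$ consist of one element of each part, together with the sets that the lemma gives for $V_1,\dots,V_k$. Put $C_i=C\cap V_i$. Then $|C|\le2k^2$, and
\begin{equation}\label{eq:anchor}
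\text{if $V_i$ is large and $X\cap C=C_i$, then $f(X)\ge\mu$.}
\end{equation}
In this setting, our main technical result is the following.

\begin{theorem}[Splitting lemma]\label{thm:split}
Let $J$ be a set of at least two indices of large parts, and let $U=\bigcup_{i\in J}V_i$. We can repartition $U$, keeping $P$ optimal and keeping $C_i\subseteq V_i$ for all $i$, so that the following holds. For some $\emptyset\ne J'\subsetneq J$, the set $\bigcup_{j\in J'}V_j$ is a union of at most $k$ hulls in $U$, each of order $O(k^7)$.
\end{theorem}

We first derive Theorem~\ref{thm:main} from it.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Start from the partition with the single block $V$. One step splits a block $U$ into non-empty sets $X$ and $U\sm X$, where $X$ is a union of at most $k$ hulls of order $O(k^7)$ in $U$ or in $V$. The algorithm lists the outcomes of all sequences of $k-1$ steps. A step has $n^{O(k^8)}$ choices, which gives the stated bounds.

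Suppose that $E>0$. By Lemma~\ref{lem:pins}, a small part $V_i$ is the unique minimizer of $f$ among the sets that agree with it on some $2k-2$ elements. It is therefore a hull in $V$. Split off the small parts one at a time, and then apply Theorem~\ref{thm:split} repeatedly to the union of the large parts. Repartitioning a block does not affect earlier splits, and the new parts are large by \eqref{eq:anchor}. So the list contains a minimizer of $E_\lambda$.

If $E=0$, then $\lambda\ge\lambda^*:=\min_P\max_if(V_i)$. Choose $\eta>0$ with $k\eta$ smaller than every gap between distinct values of $f$. The minimum of $E_{\lambda^*-\eta}$ lies in $(0,k\eta]$, so the list contains a minimizer of it. All values of this partition are below $\lambda^*+k\eta$, hence at most $\lambda^*$. It therefore minimizes $E_\lambda$ too.
\end{proof}

The rest of the section proves Theorem~\ref{thm:split}. We place terminals in each part so that a hull with a small tolerance $\tau$ covers the part. Either a few more terminals keep some of these hulls inside a proper union of parts, or many disjoint pieces can move between the parts at cost $O_k(\tau)$. In the second case, we improve $P$ by merging all of $U$ and cutting off $|J|-1$ pieces.

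Write $q=|J|$ and $g=g_U$. All indices of parts now lie in $J$. We use the constants
\[
m=4k^3,\qquad K=8k^3m.
\]
For disjoint $A,B$, let $f(B\mid A)=f(A\cup B)-f(A)$. This is non-increasing in $A$ and subadditive in $B$. For $A\subseteq A'\subseteq U$ and $L=A'\sm A$, we have
\begin{equation}\label{eq:g}
g(A')-g(A)=f(L\mid A)-f(L\mid U\sm A')\le2\big(f(A')-f(A)\big).
\end{equation}
The inequality holds because $f(L\mid U\sm A')\ge f(L\mid V\sm A')=-f(L\mid A)$.

For disjoint sets, let $I(A_1,\dots,A_r)=\sum_af(A_a)-f(\bigcup_aA_a)$. By submodularity, $I$ is monotone in each argument. Merging some of the sets decreases $I$ by the value of $I$ on those sets. Let $\opt=I((V_i)_{i\in J})$. Since $P$ minimizes $E_\lambda$,
\begin{equation}\label{eq:opt}
I(Q)\ge\opt\quad\text{for every $q$-partition $Q$ of $U$ whose values are all at least $\lambda$.}
\end{equation}
Call a partition $(Q_i)_{i\in J}$ of $U$ \emph{anchored} if $C_i\subseteq Q_i$ for all $i$. By \eqref{eq:anchor}, its values are at least $\mu$, so \eqref{eq:opt} applies to it.

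To \emph{expand} a part by a set $X$ is to move all of $X$ into that part, as in \cite{BVZ01}.

\begin{claim}\label{clm:expand}
Expanding the part $Q_j$ of a partition $Q$ of $U$ by $X\subseteq U$ increases $I$ by at most $g(X)-g(X\cap Q_j)$.
\end{claim}

\begin{proof}
Let $L=X\sm Q_j$. The value of $Q_j$ increases by at most $f(L\mid X\cap Q_j)$. The total value of the other parts decreases by
\[
\sum_{i\ne j}f(L\cap Q_i\mid Q_i\sm X)\ge\sum_{i\ne j}f(L\cap Q_i\mid U\sm X)\ge f(L\mid U\sm X).
\]
Now use the identity in \eqref{eq:g}.
\end{proof}

\paragraph{Step 1: choosing terminals.}
For $S\subseteq V_j$, let
\[
\kappa_j(S)=\min\{g(X): C_j\cup S\subseteq X\subseteq V_j\}.
\]
This function is monotone. Taking unions and intersections of minimizers shows that it is submodular. Let $\psi_j(a)=\max_{|S|\le a}\kappa_j(S)$, and let $\tau_j\ge0$ be the least of the $K$ increments $\psi_j(a+1)-\psi_j(a)$ with $km\le a<km+K$.

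Let $T_j$ be the union of $C_j$, a set attaining $\psi_j(a)$ at this least increment, and a set attaining $\psi_j(km+K)$. Put $\gamma_j=\kappa_j(T_j)$. Submodularity and monotonicity of $\kappa_j$ give, respectively,
\begin{align}
\kappa_j(T_j\cup\{v\})&\le\gamma_j+\tau_j&&\text{for all }v\in V_j,\label{eq:T1}\\
\kappa_j(S)&\le\gamma_j-K\tau_j&&\text{for all $S\subseteq V_j$ with }|S|\le km.\label{eq:T2}
\end{align}
The set $T=\bigcup_jT_j$ has size $O(k^7)$. Let $\rho$ be an index that maximizes $\tau_j$, and put $\tau=\tau_\rho$. If $X$ attains $\kappa_\rho(\emptyset)$, then \eqref{eq:T2}, \eqref{eq:g} and \eqref{eq:anchor} give
\begin{equation}\label{eq:tauE}
K\tau\le g(V_\rho)-g(X)\le2\big(f(V_\rho)-\mu\big)\le2E.
\end{equation}

Let $\cL_j=\{X\subseteq U:X\cap T=T_j\}$. Define the \emph{excess} of $X\in\cL_j$ as $e_j(X)=g(X)-\gamma_j$. Expanding $V_j$ by $X$ gives an anchored partition, so Claim~\ref{clm:expand} and \eqref{eq:opt} show that $g(X)\ge g(X\cap V_j)\ge\gamma_j$. Thus excesses are non-negative. Together with submodularity of $g$, posimodularity of $g$ and Claim~\ref{clm:expand}, respectively, this yields three rules.
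\begin{itemize}
\item[(R1)] If $X,X'\in\cL_j$, then $e_j(X\cup X')\le e_j(X)+e_j(X')$.
\item[(R2)] If $X\in\cL_j$ and $X'\in\cL_l$ with $l\ne j$, then $X\sm X'\in\cL_j$ and $e_j(X\sm X')\le e_j(X)+e_l(X')$.
\item[(R3)] If $T_i\subseteq Q_i$ for all $i$, then expanding $Q_j$ by $X\in\cL_j$ preserves this property and increases $I$ by at most $e_j(X)$.
\end{itemize}

Suppose that $\tau=0$. The hull $H_U(T_\rho,T\sm T_\rho,\gamma_\rho)$ contains $V_\rho$ by \eqref{eq:T1}, and it has excess $0$ by (R1). Expanding $V_\rho$ by it gives an anchored optimal partition that has this hull as a part. The theorem then holds with $J'=\{\rho\}$. So assume that $\tau>0$.

\paragraph{Step 2: a digraph on the parts.}
For $i\ne j$, draw an arc $i\to j$ if, for every $O\subseteq U\sm V_j$ with $|O|\le km$, some $X\in\cL_j$ of excess at most $\tau$ avoids $O$ and meets $V_i$. Let $J'$ be the set of indices that cannot be reached from $\rho$.

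Suppose that $J'\ne\emptyset$. For $i\notin J'$ and $j\in J'$, there is no arc $i\to j$; let $O_{ij}$ be a set that witnesses this. For $j\in J'$, the hull
\[
H_U\Big(T_j,\ (T\sm T_j)\cup\bigcup_{i\notin J'}O_{ij},\ \gamma_j+\tau\Big)
\]
contains $V_j$ by \eqref{eq:T1}, and it misses every $V_i$ with $i\notin J'$. These hulls have order $O(k^7)$ and their union is $\bigcup_{j\in J'}V_j$, as the theorem requires.

It remains to derive a contradiction from $J'=\emptyset$. In that case we can order $J$, starting with $\rho$, so that each $j\ne\rho$ has an arc $p(j)\to j$ from an earlier index $p(j)$.

\paragraph{Step 3: finding movable pieces.}
Put $\eps=km\tau$, so that $K\tau=8k^2\eps$.

\begin{claim}\label{clm:flower}
For each $j\ne\rho$ there are a set $W_j$ and $m$ further sets, called the \emph{petals} of $j$, such that:
\begin{enumerate}
\item all these sets, over all $j$, are pairwise disjoint;
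\item the union of $W_j$ with any number of petals of $j$ lies in $\cL_j$ and has excess at most $\eps$;
\item every petal of $j$ meets $V_{p(j)}$.
\end{enumerate}
\end{claim}

\begin{proof}
We process the indices $j\ne\rho$ in order and mark $m$ elements of $V_{p(j)}$ for each. When we reach $j$, the set $R$ of marked elements has size at most $(k-2)m$. It lies in parts earlier than $V_j$.

Consider the sets in $\cL_j$ that have excess at most $\tau$, avoid $R$ and meet $V_{p(j)}$. Let $F\subseteq V_{p(j)}$ be a minimal set that meets all of them. The arc $p(j)\to j$ forces $|R\cup F|>km$, so $|F|\ge m$. Mark distinct $x_1,\dots,x_m\in F$. By minimality, the family contains sets $X_1,\dots,X_m$ with $X_a\cap F=\{x_a\}$.

Let $M_j=\bigcup_aX_a$, and let $W$ consist of the elements that lie in at least two of the $X_a$. Repeatedly replacing two incomparable sets by their union and intersection turns $X_1,\dots,X_m$ into a chain in $\cL_j$, without increasing the total excess. The two largest members of the chain are $M_j$ and $W$, so each has excess at most $m\tau$. By (R1), the union of $W$ with any of the $X_a$ has excess at most $2m\tau$. The sets $X_a\sm W$ are disjoint, and $x_a\in X_a\sm W$.

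Once all indices are processed, obtain $W_j$ and the petals of $j$ from $W$ and the sets $X_a\sm W$ by removing every $M_l$ with $l$ later than $j$. This gives the first item. The later $M_l$ avoid the elements $x_a$, which gives the third. By (R2), the excesses in the second item are at most $2m\tau+(k-2)m\tau=\eps$.
\end{proof}

Expand each $V_j$ with $j\ne\rho$ by $W_j$, and call the result $P'=(U_i)_{i\in J}$. Then $T_i\subseteq U_i$, $W_j\subseteq U_j$ and $U_\rho\subseteq V_\rho$. Every petal of $j$ meets $U_{p(j)}$. By (R3),
\begin{equation}\label{eq:Pprime}
I(P')\le\opt+k\eps.
\end{equation}

A \emph{piece} is a non-empty set $Z=Y\cap U_i$, where $Y$ is a petal of some $j\ne i$. Its \emph{cost} is $s(Z)=I(Z,U_i\sm Z)$. A \emph{batch} $\cB$ is a set of $q-1$ pieces in the same $U_i$, and we write $B$ for their union. Let $Q_\cB$ be the $q$-partition of $U$ into these pieces and $U\sm B$.

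Pick one element from each piece in $U_\rho$; there are at most $km$ of them. Let $A$ minimize $g$ among the subsets of $U_\rho$ that contain $C_\rho$ and the picked elements. By \eqref{eq:T2}, some $A_0\subseteq V_\rho$ contains $C_\rho$ and the picked elements and has $g(A_0)\le\gamma_\rho-K\tau$. Expanding $U_\rho$ by $A_0$ gives an anchored partition. So $g(A_0\cap U_\rho)\le g(A_0)+k\eps$, by Claim~\ref{clm:expand} and \eqref{eq:Pprime}. Since $g(U_\rho)\ge\gamma_\rho$, we obtain
\begin{equation}\label{eq:gap}
g(U_\rho)-g(A)\ge K\tau-k\eps\ge7k^2\eps.
\end{equation}
For a batch $\cB$ in $U_\rho$, let $Q^A_\cB$ be the $q$-partition of $U$ into the sets $Z\cap A$, for $Z\in\cB$, and the remainder $U\sm(B\cap A)$.

\paragraph{Step 4: discarding pieces of low value.}
Inequality \eqref{eq:opt} says nothing about partitions with a value below $\lambda$. We now get rid of those.

\begin{claim}\label{clm:discard}
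We can discard at most $3k^3$ petals so that every batch $\cB$ of remaining pieces has $I(Q_\cB)\ge\opt$, and also $I(Q^A_\cB)\ge\opt$ if $\cB$ lies in $U_\rho$.
\end{claim}

\begin{proof}
We consider $q+1$ families of disjoint sets, each with a \emph{base} $G$ containing its members. For each $i$, one family consists of the pieces in $U_i$, with base $U_i$. The last consists of the sets $Z\cap A$ for the pieces $Z\subseteq U_\rho$, with base $A$. We first show that in each family
\begin{equation}\label{eq:base}
f(G\sm X)<\lambda+E\quad\text{for every union $X$ of members.}
\end{equation}

Let $X$ be a union of pieces in $U_i$. For each $j\notin\{i,\rho\}$, expand $U_j$ by the union of $W_j$ and those petals of $j$ that meet $X$. The result $Q$ is anchored and has $Q_i=U_i\sm X$. By (R3), $I(Q)\le\opt+2k\eps$, so $\sum_{l\in J}(f(Q_l)-\lambda)\le E+2k\eps$. Every term is at least $E/k$, and $E/k\ge4k\eps$ by \eqref{eq:tauE}. As $q\ge2$, we get $f(U_i\sm X)<\lambda+E$.

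For the last family, let $X$ be a union of pieces in $U_\rho$, and put $A^+=A\cup(U_\rho\sm X)$. The choice of $A$ gives $g(A^+)\ge g(A)$, so $f(A^+)\ge f(A)$ by \eqref{eq:g}. Submodularity now gives $f(A\sm X)\le f(U_\rho\sm X)$. This proves \eqref{eq:base}.

Fix a family. Call a non-empty union of at most $q-1$ members \emph{low} if its value is below $\lambda$. Suppose that there are $2k-2$ disjoint low sets. Divide them into two groups of $k-1$, with unions $X$ and $X'$. By posimodularity,
\[
f(X)+f(X')\le f(G\sm X')+f(G\sm X)<2(\lambda+E).
\]
Say $f(X)<\lambda+E$. The $k-1$ low sets in $X$, together with $V\sm X$, form a $k$-partition of $V$ with $E_\lambda<E$. This is impossible. So a maximal collection of disjoint low sets has size at most $2k-3$. After we discard the members it uses, no low set remains.

If some union $X$ of $q-1$ remaining members has $f(U\sm X)<\lambda$, discard those members too. No second such union $X'$ remains, since it would give $f(X)+f(X')\le f(U\sm X')+f(U\sm X)<2\lambda$.

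Now \eqref{eq:opt} applies to all the partitions in the claim. We discarded fewer than $2k^2$ members from each family. They belong to at most $2k^2(k+1)\le3k^3$ petals, and we discard those petals.
\end{proof}

\paragraph{Step 5: the remaining pieces have nearly equal costs.}
For a batch $\cB$ in $U_i$, let $D_\cB$ be $P'$ with $U_i$ replaced by $U_i\sm B$. From the definition of $I$,
\[
I(Q_\cB)+I(D_\cB)-I(P')=\sum_{Z\in\cB}f(Z)-f(B\mid U_i\sm B)\le\sum_{Z\in\cB}s(Z).
\]
The last step uses $f(B\mid U_i\sm B)\ge\sum_{Z\in\cB}f(Z\mid U_i\sm Z)$. With \eqref{eq:Pprime}, this gives
\begin{equation}\label{eq:cutoff}
I(Q_\cB)\le\opt+k\eps+\sum_{Z\in\cB}s(Z)-I(D_\cB).
\end{equation}

Let $c$ be the least number for which some batch $\cB_0$ of remaining pieces has all costs at most $c$. Each $U_i$ has at most $q-2$ remaining pieces of cost below $c$. Call a remaining petal \emph{good} if none of its pieces has cost below $c$ or belongs to $\cB_0$. Pieces of good petals are also called good.

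Each $j\ne\rho$ has at least $m-3k^3-k^2\ge2(q-1)$ good petals. Some $j$ has $p(j)=\rho$, so $U_\rho$ contains at least $2(q-1)$ good pieces.

\begin{claim}\label{clm:merge}
Choose a good petal $Y_j$ of each $j\ne\rho$. Let $D=(D_i)_{i\in J}$ consist of sets $D_i\subseteq U_i$ whose union contains every $W_j\cup Y_j$. Then, for every piece $Z$ of a chosen petal,
\[
I(D)\ge s(Z)+(q-2)c-k\eps\ge(q-1)c-k\eps.
\]
\end{claim}

\begin{proof}
Start with the sets $D_i$ as separate groups. Go through the indices $j\ne\rho$, beginning with the one whose petal contains $Z$. At index $j$, merge the group $\Gamma_0$ containing $D_j$ with all other groups $\Gamma_1,\dots,\Gamma_h$ that meet $Y_j$. This joins $D_j$ to $D_{p(j)}$, so one group remains at the end. Hence the numbers $h$ add up to $q-1$, and the values $I(\Gamma_0,\dots,\Gamma_h)$ add up to $I(D)$.

Consider one merge. Put $M=W_j\cup Y_j$ and $M_a=M\cap\Gamma_a$. Since $W_j\subseteq M_0\subseteq M$, we have $M_0\in\cL_j$, and so $g(M)-g(M_0)\le\eps$. By \eqref{eq:g} and subadditivity,
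\[
f(M\sm M_0\mid M_0)\le\sum_{a=1}^hf(M_a\mid U\sm M)+\eps.
\]
Therefore
\[
I(\Gamma_0,\dots,\Gamma_h)\ge I(M_0,\dots,M_h)=\sum_{a=1}^hf(M_a)-f(M\sm M_0\mid M_0)\ge\sum_{a=1}^hI(M_a,U\sm M)-\eps.
\]
Each $M_a$ with $a\ge1$ contains a piece $Z'=Y_j\cap U_i$, and $U\sm M$ contains $U_i\sm Z'$. So $I(M_a,U\sm M)\ge s(Z')\ge c$. In the first merge, one of these pieces is $Z$. Summing over the merges proves the claim.
\end{proof}

Good petals avoid $\cB_0$, so Claim~\ref{clm:merge} applies to $D_{\cB_0}$ with any choice of good petals. Combining it with \eqref{eq:cutoff} and $I(Q_{\cB_0})\ge\opt$ shows that
\[
s(Z)\le c+2k\eps\quad\text{for every good piece $Z$.}
\]
For a batch $\cB$ of good pieces, define $\Delta_\cB=I(D_\cB)-(q-1)c+k\eps$. Substituting the last bound into \eqref{eq:cutoff} gives
\begin{equation}\label{eq:near}
\opt\le I(Q_\cB)\le\opt+2k^2\eps-\Delta_\cB.
\end{equation}
Each $j\ne\rho$ has a good petal that avoids $\cB$, so $\Delta_\cB\ge0$ by Claim~\ref{clm:merge}.

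\paragraph{Step 6: the contradiction.}
Let $\cB$ be a batch of good pieces in $U_\rho$. Expanding the part $U\sm B$ of $Q_\cB$ by $U\sm A$ produces $Q^A_\cB$. By Claims~\ref{clm:expand} and \ref{clm:discard} and the symmetry of $g$,
\[
\opt\le I(Q_\cB)+g(A)-g(A\cup B).
\]
So \eqref{eq:near} gives $g(A\cup B)\le g(A)+2k^2\eps$.

Now choose a good petal $Y_j$ of each $j\ne\rho$. These petals have at most $q-1$ pieces in $U_\rho$. Extend these pieces to a batch $\cB_1$ of good pieces in $U_\rho$, and let $\cB_2$ be a second such batch, disjoint from the first. Put $A'=A\cup B_1\cup B_2$. Submodularity gives $g(A')\le g(A)+4k^2\eps$. Hence, by \eqref{eq:gap},
\[
g(U_\rho)-g(A')\ge3k^2\eps.
\]

Let $L=U_\rho\sm A'$, and obtain $D'$ from $D_{\cB_2}$ by deleting $L$. The sets of $D'$ still cover every $W_j\cup Y_j$. So $I(D')\ge(q-1)c-k\eps$ by Claim~\ref{clm:merge}, and
\begin{align*}
\Delta_{\cB_2}\ge I(D_{\cB_2})-I(D')&=f(L\mid A'\sm B_2)-f\big(L\mid U\sm(B_2\cup L)\big)\\
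&\ge f(L\mid A')-f(L\mid U\sm U_\rho)=g(U_\rho)-g(A')\ge3k^2\eps.
\end{align*}
Since $\eps>0$, this contradicts \eqref{eq:near}. Theorem~\ref{thm:split} is proved.\qed

\section{Application I: Query complexity for symmetric norms}\label{sec:norms}

A norm $N$ on $\mathbb R^k$ is \emph{symmetric} if it is invariant under permutations and sign changes of the coordinates. Such a norm is monotone on non-negative vectors, and averaging a set of coordinates does not increase it. In particular, $\varphi(s)$ is non-decreasing and $\varphi(s)/s$ is non-increasing. Recall that $\varphi(1)=1$, $t=\lceil\varphi(k)\rceil\le k$ and $\alpha(N)=t/\varphi(t)$.

\begin{theorem}\label{thm:norms}
Fix $k\ge3$ and a symmetric norm $N$ on $\mathbb R^k$. Consider minimizing $N(f(P))$ over $k$-partitions $P$, where $f$ is symmetric submodular and given by a value oracle.
\begin{enumerate}
\item An $\alpha(N)$-approximation can be found deterministically in polynomial time.
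\item Let $n$ be large enough. For every randomized algorithm that makes at most $2^{n/(10k^2)}$ queries, there is an $f$ on which, with probability at least $9/10$, its output costs at least $\alpha(N)/20$ times the optimum.
\end{enumerate}
\end{theorem}

\begin{remark}
For $\ell_p$ we have $\varphi(s)=s^{1/p}$, so $\alpha(\ell_p)=\lceil k^{1/p}\rceil^{1-1/p}$. This is within a factor $2$ of $k^{(p-1)/p^2}$.
\end{remark}

The second item is informative only when $\alpha(N)>20$. For $\ell_p$ we can also handle small $k$.

\begin{theorem}\label{thm:ptas}
For every $1<p<\infty$ there is $\delta_p>0$ such that, for every fixed $k\ge3$, a $(1+\delta_p)$-approximation for the $\ell_p$ norm needs $2^{\Omega(n)}$ queries.
\end{theorem}

Both lower bounds hide a random partition under a truncation, a device from \cite{GHIM09,SF11}. The construction has parameters $h\in\{1,\dots,k\}$, $\eta\in(0,1]$ and $\beta>0$. Let $V=F\cup B$, where $F$ has $k-h$ elements with weights $w\ge0$, and $B$ holds the other elements. Put $s=\lfloor(n-k)/k^2\rfloor$, so that $|B|\ge khs$. Assign each element of $B$ independently and uniformly to one of the blocks $B_1,\dots,B_h$. The functions
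\begin{align*}
r_0(X)&=\min\big\{h,\ w(X\cap F)+|X\cap B|/s\big\},\\
r_1(X)&=\min\Big\{h,\ w(X\cap F)+\sum_{i=1}^h\min\{1+\eta,\ |X\cap B_i|/s\}\Big\}
\end{align*}
are monotone and submodular. Let $\chi(X)=1$ if $\emptyset\ne X\cap B\ne B$, and $\chi(X)=0$ otherwise. For $a\in\{0,1\}$, put
\[
f_a(X)=r_a(X)+r_a(V\sm X)-r_a(V)+\beta\chi(X).
\]
Both functions are symmetric and submodular, and $\beta\chi\le f_a\le r_a+\beta\chi$.

The \emph{planted} partition consists of the blocks $B_i$ and the singletons of $F$. It satisfies
\begin{equation}\label{eq:planted}
f_1(B_i)\le1+\eta+\beta,\qquad f_1(\{z\})\le w(z)\quad(z\in F).
\end{equation}
On the other hand, every $k$-partition has a part $X^*$ with at least $hs$ elements of $B$. For this part $r_0(X^*)=r_0(V)=h$, so
\begin{equation}\label{eq:null}
f_0(X^*)\ge\min\{h,\,w(F\sm X^*)\}+\beta\chi(X^*).
\end{equation}

\begin{claim}\label{clm:hide}
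Run an algorithm with at most $M$ queries on $f_1$. Except with probability at most $2k(M+k+1)e^{-\eta^2s/3}$, all blocks are non-empty and its output $P$ satisfies $f_1(P)=f_0(P)$.
\end{claim}

\begin{proof}
Fix a set $X$. If $|X\cap B|\le hs$, then each $|X\cap B_i|$ is binomial with mean at most $s$. By the Chernoff bound, all of them are at most $(1+\eta)s$, except with probability $ke^{-\eta^2s/3}$. In that case $r_1(X)=r_0(X)$. If $|X\cap B|>hs$, apply this to a fixed subset of $X\cap B$ of size $hs$; monotonicity then gives $r_1(X)=h=r_0(X)$.

Fix the algorithm's coins and run it on $f_0$, which does not depend on the blocks. Take a union bound over the queried sets, the output parts, their complements and $V$. If $r_0$ and $r_1$ agree on all these sets, then the run on $f_1$ is identical and $f_1(P)=f_0(P)$. Finally, some block is empty with probability at most $ke^{-s}$.
\end{proof}

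\begin{proof}[Proof of Theorem~\ref{thm:norms}]
For $b\ge0$ and $\lambda\ge0$, monotonicity and the triangle inequality give $N(b)\le\lambda\varphi(k)+\sum_i\max\{b_i-\lambda,0\}$. So $N(b)\le\Top_t(b)$ by \eqref{eq:top}. Keeping only the $t$ largest coordinates and averaging them shows that $N(b)\ge\Top_t(b)\varphi(t)/t$. Thus
\[
N(b)\le\Top_t(b)\le\alpha(N)\,N(b).
\]
The first item now follows from Theorem~\ref{thm:main}, since SFM is solvable in strongly polynomial time \cite{Sch00}.

For the second item, take $h=t$, $\eta=\beta=1$, and $w(z)=2t/k$ for all $z\in F$. By \eqref{eq:planted}, the planted partition has norm at most
\[
3\varphi(t)+\frac{2t}{k}\,\varphi(k)\le5\varphi(t)
\]
under $f_1$. Now let $P$ be any $k$-partition.
\begin{itemize}
\item If at least $k/2$ parts meet $B$, then at least two do, so each of them has $\chi=1$. Hence $N(f_0(P))\ge\varphi(\lceil k/2\rceil)\ge\varphi(k)/2\ge t/4$.
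\item Otherwise, more than $k/2$ parts lie inside $F$. Then $w(F\sm X^*)\ge t$, and \eqref{eq:null} gives $N(f_0(P))\ge t$.
\end{itemize}
For $M=2^{n/(10k^2)}$, the exceptional probability in Claim~\ref{clm:hide} tends to $0$. Outside that event, the output costs at least $t/4$ and the optimum is at most $5\varphi(t)$. Averaging over the blocks gives a fixed $f_1$ as required.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ptas}]
Take $h=2$. Give one element $z\in F$ weight $2$, and give the others weight $0$. Choose $\beta$ so large that
\[
3\beta^p\ge\Lambda:=2^p+\beta^p+(\beta+2)^p.
\]
By strict convexity, we can then choose $\eta$ so small that $\Lambda':=2^p+2(\beta+1+\eta)^p$ is less than $\Lambda$. These choices depend only on $p$. By \eqref{eq:planted}, the planted partition has $\|f_1(P)\|_p^p\le\Lambda'$.

Since $|F|=k-2$, at least two parts of any $k$-partition $P$ meet $B$. If three or more do, then $\|f_0(P)\|_p^p\ge3\beta^p\ge\Lambda$. If exactly two do, then $\{z\}$ is a part, and it has value $2$. By \eqref{eq:null}, one of the two parts meeting $B$ has value at least $\beta+2$, and the other has value at least $\beta$. Again $\|f_0(P)\|_p^p\ge\Lambda$. Claim~\ref{clm:hide} now rules out every ratio below $(\Lambda/\Lambda')^{1/p}$.
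\end{proof}

\section{Application II: Hypergraph $k$-partition}\label{sec:hyper}

Let $f(X)$ be the total weight of the hyperedges that meet both $X$ and $V\sm X$, in a hypergraph with non-negative weights. Then $g_U$ is again a hypergraph cut function. Its hyperedges are the sets $e\cap U$, with the weight of $e$ doubled if $e\subseteq U$ and unchanged otherwise. Each call to $\cA$ in Theorem~\ref{thm:main} is therefore a minimum $(s,t)$-cut problem in a hypergraph no larger than the input. This proves the following.

\begin{lemma}
For every $t\le k$, a $k$-partition of a weighted hypergraph that minimizes the sum of the $t$ largest cut values can be found deterministically with $n^{O(k^9)}$ minimum $(s,t)$-cut computations.
\end{lemma}

The contrast with the $\ell_p$ norms persists for explicit hypergraphs.

\begin{lemma}\label{lem:np}
For every fixed $1<p<\infty$, it is NP-hard to find a $3$-partition of a hypergraph with binary-encoded weights that minimizes the $\ell_p$ norm of the cut values.
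\end{lemma}

\begin{proof}
We reduce from \textsc{Partition}. Let the input be positive integers $(a_v)_{v\in B}$ with sum $\sigma$, where $|B|\ge2$. Add a vertex $z$, and join it to each $v\in B$ by an edge of weight $a_v$. Add the hyperedge $B$ with weight $\beta\sigma$, where the integer $\beta$ satisfies $3\beta^p>1+2(\beta+1)^p$.

If all three parts meet $B$, then each has value at least $\beta\sigma$. Otherwise the partition is $(\{z\},S,B\sm S)$, with values
\[
\sigma,\qquad\beta\sigma+a(S),\qquad\beta\sigma+\sigma-a(S).
\]
By the choice of $\beta$, every partition of the second kind is better than every partition of the first kind. By strict convexity, an optimal partition has $a(S)=\sigma/2$ whenever such a set $S$ exists.
\end{proof}

Our query lower bounds use functions that are not given as hypergraphs. Whether the ratio $\Theta(\alpha(N))$ can be improved for explicit hypergraphs remains open.

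\end{document}
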